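\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}

\title{Minimizing Monotone Lifetime Ruin Criteria:\\ Existence and Leverage of Optimal Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove an existence theorem for path-dependent lifetime ruin problems with unbounded positions and no convexity. An individual with finite life expectancy consumes at a constant rate and invests in a Black-Scholes market with a positive risk premium. Her wealth is absorbed at a credit limit and at the safe level. For every bounded, monotone, lower semicontinuous loss that depends on wealth up to death, an optimal strategy exists in the weak formulation, provided that delaying the wealth path by $h$ costs $o(\sqrt h)$. The exponent is sharp: existence can fail when the cost is $O(\sqrt{h\ln\ln(1/h)})$. The theorem covers exponential Parisian ruin under arbitrary mortality. Under a mild bound on the lifetime density, it also covers Parisian and cumulative Parisian ruin with any new-better-than-used grace period, including a fixed one. Finally, for a general class of ruin rules, we bound the optimal investment while ruin remains possible. If the force of mortality is bounded by a constant below the interest rate, then no rule in this class removes the leveraging at zero wealth.
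\end{abstract}

\noindent{\bf Keywords} Lifetime ruin $\cdot$ Parisian ruin $\cdot$ Optimal investment $\cdot$ Existence of optimal controls

\noindent{\bf Mathematics Subject Classification} 93E20 $\cdot$ 49J55 $\cdot$ 91G05 $\cdot$ 91G10

\section{Introduction}

Young \cite{Y} determined how a retiree should invest to minimize the probability of lifetime ruin, a risk measure due to Milevsky and Robinson \cite{MR}. The optimal strategy keeps a positive amount in the risky asset as wealth falls to zero, so it is heavily leveraged. Later work allowed age-dependent mortality (Moore and Young \cite{MY}) or changed the criterion to occupation time (Bayraktar and Young \cite{BY}), poverty (Cohen and Young \cite{CY}), or a bequest goal (Bayraktar and Young \cite{BYb}).

In practice, a debtor is given time to recover. The grace period may be fixed (Dassios and Wu \cite{DW}), random (Landriault et al.\ \cite{LRZ}), or shared among all spells of debt (Gu\'erin and Renaud \cite{GR}), or bankruptcy may arrive at a rate that depends on the debt (Albrecher et al.\ \cite{AGS}). Liang and Young \cite{LY,LYr} began the study of controlling the probability of Parisian ruin. In \cite{LY}, which is our starting point, they solved the investment problem when both the lifetime and the grace period are exponential. They found that the grace period increases leveraging, and that a faster clock increases it further.

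Their findings raise two questions. Does any other definition of ruin remove the leveraging? And can the pressure of time be so strong that no strategy is optimal? With unbounded positions, a debtor can settle a bet as quickly as she likes. A minimizing sequence might, therefore, converge to an instantaneous gamble, which no investment strategy produces.

The standard tools do not exclude this possibility. Compactness theorems need bounded controls or a coercive cost (Haussmann and Lepeltier \cite{HL}). The closest existence result that we know, by R\'asonyi and Rodr\'iguez-Villarreal \cite{RR}, treats non-concave preferences over terminal wealth and prohibits borrowing. Concavification fails when the horizon is independent of the market (Dehm et al.\ \cite{DNS}). Consequently, general results in this area often assume that a smooth value function or an optimal strategy exists; see \cite[Section 3]{CY} and Liang et al.\ \cite[Proposition 3]{LSWY}.

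In this paper, we keep the market and the absorbing credit limit of \cite{LY}. We allow any lifetime with finite mean and any bounded, monotone, lower semicontinuous loss on the wealth path. We prove that an optimal strategy exists whenever the cost of a delay $h$, defined in \eqref{eq:m}, is $o(\sqrt h)$ (Theorem \ref{thm:exist}). Existence is in the weak formulation, that is, the probability space is part of the strategy. It can fail if $\sqrt h$ is multiplied by $\sqrt{\ln\ln(1/h)}$ (Theorem \ref{thm:fail}). For rules under which extra time can hurt only while in debt, and whose cost of delay tends to zero, we also obtain explicit bounds on every optimal strategy while ruin remains possible (Theorem \ref{thm:lev}). If, moreover, the force of mortality is constant and the rule depends only on the times spent in debt, then at nonzero wealth the individual invests at least as much as in \cite{Y}.

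The idea of the proof is that spreading an instantaneous gamble over a time $h$ earns a risk premium of order $\sqrt h$. The individual can stake this premium on a bet that takes her to the safe level, and this lowers the loss that she can still avoid by a fraction of order $\sqrt h$. Several ingredients have precedents. Comparing drift per unit of variance goes back to Pestien and Sudderth \cite{PS}. Changes of time are used for non-coercive variational problems (Cellina \cite{Ce}) and in singular control (see Cohen \cite{Co}). The bet is the digital option of Kulldorff \cite{K} and Browne \cite{Br}, and the rescaling in Lemma \ref{lem:save}(a) appears in \cite[Lemma 2.17]{RR}.

The paper proceeds as follows. In Section \ref{sec:exist}, we set up the model, define the cost of delay, and prove the existence theorem. In Section \ref{sec:lev}, we bound the optimal investment. In Section \ref{sec:add}, we show that the exponent $1/2$ is sharp, and we compare the weak formulation with the one in \cite{LY}. Section \ref{sec:con} contains our conclusions.

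\section{Minimizing a Monotone Lifetime Criterion}\label{sec:exist}

In Section \ref{sec:model}, we describe the market and the criteria. In Section \ref{sec:improve}, we show how to improve a strategy that gambles too quickly. Then, in Section \ref{sec:limit}, we construct an optimal strategy.

\subsection{Financial Model and the Cost of Delay}\label{sec:model}

The individual consumes at the net rate $c>0$. The riskless rate is $r>0$, and the risky asset has drift $\mu>r$ and volatility $\sigma>0$. If she invests the amount $\pi_t$ in the risky asset, then her wealth follows
\[
\dd W_t=(rW_t+(\mu-r)\pi_t-c)\,\dd t+\sigma\pi_t\,\dd B_t .
\]
Wealth is absorbed at the safe level $b=c/r$ and at the credit limit $-L<0$. Her time of death $\tau_d$ is independent of the market and the strategy, and it has finite mean. We write $S(t)=\P(\tau_d>t)$.

We work with the {\it shortfall} $X=b-W$, so she is in debt when $X>b$. Let $M=b+L$, $\theta=(\mu-r)/\sigma$, and $a=\sigma\pi$. Then,
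\begin{equation}\label{eq:X}
X_t=x+\int_0^{t\wedge\zeta}(rX_s-\theta a_s)\,\dd s-\int_0^{t\wedge\zeta}a_s\,\dd B_s,\qquad \zeta=\inf\{t: X_t\in\{0,M\}\}.
\end{equation}
A {\it strategy} consists of a filtered probability space satisfying the usual conditions, a Brownian motion $B$ on it, and a progressively measurable {\it exposure} $a$ with $\int_0^ta_s^2\,\dd s<\infty$ almost surely for all $t$. We set $a=0$ after $\zeta$, and we refer to a strategy by its shortfall $X$. To {\it idle} after a stopping time is to set $a=0$ from that time on.

Let $\C$ be the space of continuous paths $f:[0,\infty)\to[0,M]$, with locally uniform convergence and the pointwise order. A {\it criterion} is a Borel function $(t,f)\mapsto G_t(f)\in[0,1]$ such that each $G_t$ is non-decreasing, lower semicontinuous, and determined by the path on $[0,t]$. We interpret $G_t(f)$ as the loss if death occurs at time $t$. Define
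\begin{equation}\label{eq:psi}
F(f)=\E\, G_{\tau_d}(f),\qquad \psi(x)=\inf \E F(X),
\end{equation}
in which the infimum is over all strategies that start at $x$. The function $F$ is non-decreasing and, by Fatou's lemma, lower semicontinuous.

An {\it $h$-delay} is a non-decreasing map $\gamma:[0,\infty)\to[0,\infty)$ for which $t-\gamma(t)$ is non-decreasing and lies in $[0,h]$. The path $f\circ\gamma$ runs through the history $f$ more slowly and loses at most $h$ units of time. The composition of an $h$-delay and an $h'$-delay is an $(h+h')$-delay. Write $\gamma_\eta(t)=\gamma((1+\eta)t)$, and define the {\it cost of delay} by
\begin{equation}\label{eq:m}
m(h)=\inf_{\eta\ge0}\Big\{\eta+\sup_{f,\gamma}\big[F(f\circ\gamma_\eta)-F(f)\big]\Big\},
\end{equation}
in which the supremum is over $f\in\C$ and $h$-delays $\gamma$. The supremum is non-negative, and $m$ is non-decreasing. With $\eta=0$, the expression in braces is simply the largest increase in loss that an $h$-delay can cause. A positive $\eta$ lets the individual offset the delay by a uniform acceleration, which is needed when there are fixed deadlines.

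We next give examples. Let $\varphi:[0,M]\to[0,1]$ and $\omega:[0,M]\to[0,\infty)$ be non-decreasing and left-continuous. Let $D>0$ be a grace period that is {\it new better than used}, meaning that $H(\ell)=-\ln\P(D\ge\ell)\in[0,\infty]$ is superadditive. Fixed periods and all laws with non-decreasing hazard rate have this property.
\begin{itemize}
\item[(E1)] Ordinary ruin and lifetime shortfall: $G_t(f)=\varphi(\max_{s\le t}f(s))$.
\item[(E2)] Bankruptcy at rate $\omega$: $G_t(f)=1-\exp(-\int_0^t\omega(f(s))\,\dd s)$. For $\omega=\rho\one_{(b,M]}$ and exponential $\tau_d$, this is the criterion of \cite{LY}.
\item[(E3)] Parisian ruin: $G_t(f)=1-\exp(-\sum_JH(|J|))$, in which $J$ runs over the connected components of $\{s\le t:f(s)>b\}$ and $|\cdot|$ is Lebesgue measure.
\item[(E4)] Cumulative Parisian ruin: $G_t(f)=1-\exp(-H(|\{s\le t:f(s)>b\}|))$.
\item[(E5)] A possibly non-concave bequest motive: $G_t(f)=\varphi(f(t))$.
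\end{itemize}
Finitely many rules from (E1)--(E4) can be {\it combined} by multiplying the quantities $1-G_t$. An example is Parisian ruin with immediate liquidation at a lower barrier.

\begin{prop}\label{prop:ex}
These examples are criteria, and $m(h)=o(\sqrt h)$ in each of the following cases:
\begin{enumerate}
\item[(a)] {\rm(E1)} and {\rm(E2)}, with no further condition on $\tau_d$;
\item[(b)] {\rm(E3)}, {\rm(E4)}, and all combinations, if $\tau_d$ has a density $p$ with $tp(t)$ bounded;
\item[(c)] {\rm(E5)}, if $\tau_d$ has a density $p$ of bounded variation.
\end{enumerate}
\end{prop}

\begin{proof}
Because $H$ is superadditive and left-continuous, the sum in (E3) is the supremum of $\sum_iH(|J_i|)$ over finite families of disjoint compact intervals $J_i\subset[0,t]$ on which $f>b$. Hence, it is monotone and lower semicontinuous in $f$. For the other examples, these properties are immediate or follow from Fatou's lemma.

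For (E1)--(E4), we establish a bound of the form
\begin{equation}\label{eq:err}
G_t(f\circ\gamma_\eta)\le G_{(1+\eta)t}(f)+e(h,\eta).
\end{equation}
It holds with $e=0$ for (E1) and with $e=\omega(M)h$ for (E2). Taking $\eta=0$ proves (a).

Superadditivity gives $\lfloor s/\ell\rfloor H(\ell)\le H(s)$. Thus, as $\ell\downarrow0$, $H(\ell)/\ell$ tends to $\rho_0=\inf_{s>0}H(s)/s<\infty$, and $\chi(s)=\sup_{0<\ell\le s}H(\ell)/\ell-\rho_0$ tends to $0$ as $s\downarrow0$. Let $\eta>0$. The spells of debt of $f\circ\gamma_\eta$ on $[0,t]$ correspond one-to-one to those of $f$ on $[0,\gamma_\eta(t)]$. A spell $J$ of length $\ell$ acquires length $\ell'=(\ell+h_J)/(1+\eta)$, in which $h_J\ge0$ and $\sum_Jh_J\le h$. If $\ell'>\ell$, then $\ell'<h_J/\eta$, so
\[
H(\ell')-H(\ell)\le\rho_0(\ell'-\ell)+\chi(h/\eta)\,\ell'\le\rho_0h_J+\chi(h/\eta)\,h_J/\eta .
\]
Therefore, \eqref{eq:err} holds for (E3) with $e=\rho_0h+\chi(h/\eta)h/\eta$. The same calculation applies to the total time in debt in (E4). For combinations, the errors add.

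If $tp(t)\le C$, then, because $G_t$ is non-decreasing in $t$,
\[
\E\, G_{(1+\eta)\tau_d}(f)-F(f)\le\sup_s\P\big(\tau_d\le s\le(1+\eta)\tau_d\big)\le C\eta.
\]
The choice $\eta=\eps\sqrt h$ gives $\limsup_{h\downarrow0}m(h)/\sqrt h\le(1+C)\eps$ for every $\eps>0$, which proves (b).

For (c), write $\dd t=\dd\gamma(t)+\dd(t-\gamma(t))$ in $F(f\circ\gamma)=\int\varphi(f(\gamma(t)))p(t)\,\dd t$. The right-continuous inverse of $\gamma$ satisfies $s\le\gamma^{-1}(s)\le s+h$, so
\[
F(f\circ\gamma)-F(f)\le\int_0^\infty|p(\gamma^{-1}(s))-p(s)|\,\dd s+h\sup p\le h\,(\mathrm{Var}(p)+\sup p),
\]
in which $\mathrm{Var}(p)$ is the total variation of $p$.
\end{proof}

\subsection{Improving a Strategy via a Change of Time}\label{sec:improve}

Fix $x\in(0,M)$. Call a continuous process $Y$ with values in $[0,M]$ {\it feasible} if it starts at a constant $Y_0\ge x$, is absorbed at its first visit $\zeta$ to $\{0,M\}$, and satisfies
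\[
\dd Y_t=(rY_t-\theta a_t)\,\dd t-a_t\,\dd B_t+\dd K_t,\qquad t\le\zeta,
\]
for an exposure $a$ and a continuous, adapted, non-decreasing process $K$. One can think of $K$ as money set aside. For $t<\zeta$, define the {\it savings} $I$ and the {\it saved fraction} $P$ by
\[
I_t=\ln(Y_0/x)+\int_0^t\frac{\dd K_s}{Y_s},\qquad P_t=1-e^{-I_t}.
\]
Set $P_t=0$ for $\zeta\le t\le\infty$.

\begin{lem}\label{lem:save}
Let $Y$ be feasible.
\begin{enumerate}
\item[(a)] There is a strategy $\hat X\le Y$ that starts at $x$ and, before $\zeta$, equals $(1-P)Y$ and has exposure $(1-P)a$.
\item[(b)] For every $\eta\ge0$, we have $\psi(x)\le\E F(Y_{(1+\eta)\,\cdot})+\theta\eta\,\E\sqrt{\tau_d}$.
\end{enumerate}
\end{lem}

\begin{proof}
By the product rule, $e^{-I}Y$ solves \eqref{eq:X} before $\zeta$ with exposure $e^{-I}a$. Let it idle afterward. If $Y_\zeta=0$, then both processes stay at $0$, and if $Y_\zeta=M$, then the inequality after $\zeta$ is automatic. This proves (a).

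For (b), we may assume by (a) that $Y$ is a strategy that starts at $x$. By Brownian scaling, $Y'_t=Y_{(1+\eta)t}$ satisfies, before absorption,
\[
\dd Y'_t=(rY'_t-\theta a'_t)\,\dd t-a'_t\,(\dd B'_t+\vartheta\,\dd t)+\eta rY'_t\,\dd t.
\]
Here, $B'$ is a Brownian motion, $a'_t=\sqrt{1+\eta}\,a_{(1+\eta)t}$, and $\vartheta=\theta(\sqrt{1+\eta}-1)\le\theta\eta$. Fix $T$, and let $\P'$ be the Girsanov measure under which $B'_t+\vartheta(t\wedge T)$ is a Brownian motion. Under $\P'$, the process $Y'$, idled after $T$, is feasible. For $t\le T$, Pinsker's inequality bounds the total variation distance between $\P$ and $\P'$ on events up to time $t$ by $\vartheta\sqrt t/2$. Apply this bound to $G_t$, average over $t=\tau_d$, and use (a) to obtain
\[
\psi(x)\le\E F(Y')+\theta\eta\,\E\sqrt{\tau_d}+S(T).
\]
Now, let $T\to\infty$.
\end{proof}

The next lemma computes the savings that result from spending $u_t\,\dd t$ units of time on what a strategy does in time $\dd t$.

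\begin{lem}\label{lem:time}
Let $X$ be a strategy that starts at $x$. Let $u\ge1/2$ be progressively measurable, locally integrable, and equal to $1$ after $\zeta$. Suppose that
\begin{equation}\label{eq:k}
k:=\theta\big(\sqrt u\,|a|-a\big)-rX(u-1)\ge0 .
\end{equation}
Set $\Lambda(t)=\int_0^tu_s\,\dd s$. Then, $Y=X\circ\Lambda^{-1}$ is feasible, and $I_{\Lambda(t)}=\int_0^tk_s/X_s\,\dd s$ for $t<\zeta$.
\end{lem}

\begin{proof}
Let $\mathrm{sgn}(0)=1$. By L\'evy's theorem, $B'_t=\int_0^{\Lambda^{-1}(t)}\mathrm{sgn}(a)\sqrt u\,\dd B$ is a Brownian motion in the time-changed filtration. With $a'=(|a|/\sqrt u)\circ\Lambda^{-1}$, we have
\[
\int_0^{\Lambda(t)}a'\,\dd B'=\int_0^ta\,\dd B,\qquad \int_0^{\Lambda(t)}(rY-\theta a')\,\dd s=\int_0^t\big(rXu-\theta\sqrt u\,|a|\big)\,\dd s .
\]
Comparison with \eqref{eq:X} gives $K_{\Lambda(t)}=\int_0^tk_s\,\dd s$.
\end{proof}

A monotone criterion need not respond to a small amount of extra wealth, so we spend the savings on a bet. Define the smallest loss that is compatible with the history up to time $s$ by
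\[
F_s(f)=\inf\{F(g):g\in\C,\ g=f\text{ on }[0,s]\}.
\]
It is non-decreasing in $s$ and at most $F(f)$. As a partial infimum of a Borel function, it is universally measurable in $(s,f)$. Let $C_0=1+\theta\,\E\sqrt{\tau_d}$.

\begin{lem}\label{lem:bet}
Let $Y$ be feasible, and let $\nu$ be a stopping time. Suppose that $Y=X\circ\gamma$ for a random path $X\in\C$ and a random $h_0$-delay $\gamma$. Then, for every $h>h_0$,
\[
\psi(x)\le\E\Big[F(X)-P_\nu\big(F(X)-F_{\gamma(\nu)}(X)\big)\Big]+C_0\,m(h).
\]
\end{lem}

\begin{proof}
Fix $0<s\le h-h_0$. Let $\nu'=\nu$ if $1-P_\nu<e^{-rs}$, and let $\nu'=\infty$ otherwise. We pause $Y$ for $s$ units of time at $\nu'$ by means of the $s$-delay $\gamma'(t)=t-\min\{(t-\nu')^+,s\}$. Enlarge the space by an independent Brownian motion $\beta$. Then, $B_{\gamma'(t)}+\beta_{t-\gamma'(t)}$ is a Brownian motion for the filtration that records $\F_{\gamma'(t)}$ and $\beta$ up to time $t-\gamma'(t)$.

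Define $\tilde Y$ as follows. Until $\nu'$, it equals the strategy $\hat X$ of Lemma \ref{lem:save}. During the pause,
\begin{equation}\label{eq:digital}
\tilde Y_{\nu'+t}=e^{-r(s-t)}\,Y_\nu\,\Phi\Big(\frac{z-\beta_t-\theta t}{\sqrt{s-t}}\Big),\qquad 0\le t<s,
\end{equation}
in which $\Phi$ is the standard normal distribution function and $z$ solves $e^{-rs}\Phi(z/\sqrt s)=1-P_\nu$. This process starts at $\hat X_\nu$ and, by It\^o's formula, obeys the dynamics \eqref{eq:X}. Its exposure is square integrable almost surely, because the last factor is a bounded martingale under an equivalent measure. At the end of the pause, it equals $0$ if $\beta_s+\theta s>z$, which we call a {\it win}, and it equals $Y_\nu$ otherwise. After a win, $\tilde Y$ stays at $0$. Otherwise, it continues as $Y\circ\gamma'$. Thus, $\tilde Y$ is feasible.

Conditionally on the original space, the probability of a win is at least $1-\Phi(z/\sqrt s)\ge P_\nu-(e^{rs}-1)$. The last bound also holds when $\nu'=\infty$, because it is then non-positive.

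The map $\gamma\circ\gamma'$ is an $h$-delay, and $\tilde Y\le X\circ\gamma\circ\gamma'$. On a win, $\tilde Y\le g\circ\gamma\circ\gamma'$ for every $g$ that agrees with $X$ on $[0,\gamma(\nu)]$. Fix $\eta$, and let $\Delta$ be the supremum in \eqref{eq:m}. By monotonicity, $F(\tilde Y_{(1+\eta)\,\cdot})$ is always at most $F(X)+\Delta$, and on a win it is at most $F_{\gamma(\nu)}(X)+\Delta$. Apply Lemma \ref{lem:save}(b) to $\tilde Y$, let $s\downarrow0$, and minimize over $\eta$.
\end{proof}

For a strategy $X$, define the {\it avoidable loss}
\[
R_t=\big(F(X)-F_t(X)\big)\one_{\{t<\zeta\}},\qquad R_\infty=0,
\]
which is non-increasing in $t$. The following lemma is our main estimate. It says that a nearly optimal strategy gambles very quickly only when little is left to avoid.

\begin{lem}\label{lem:key}
Suppose that $\liminf_{h\downarrow0}m(h)/\sqrt h=0$. For all $v,\eps>0$, there exist $A,\delta>0$ such that every strategy that starts at $x$ and has $\E F(X)\le\psi(x)+\delta$ satisfies
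\[
\E R_\nu\le\eps,\qquad\text{in which}\quad\nu=\inf\Big\{t:\int_0^ta_s^2\one_{\{|a_s|>A\}}\,\dd s\ge v\Big\}.
\]
\end{lem}

\begin{proof}
For $h>0$, let $\kappa=\sqrt{h/(2v)}$ and $A=3/\kappa$. Take $h$ so small that $\kappa\le\theta/(6rM)$. Set $u=1+\kappa^2a^2$ on $\{t\le\nu,\ |a_t|>A\}$, and set $u=1$ elsewhere. On that set, $\sqrt u-1\ge\kappa|a|-1\ge\frac23\kappa|a|$, so
\[
k\ge\big(\tfrac23\theta\kappa-rM\kappa^2\big)a^2\ge\tfrac12\theta\kappa a^2 .
\]
Elsewhere, $k=\theta(|a|-a)\ge0$. Thus, Lemma \ref{lem:time} applies. The total time added is at most $\kappa^2v=h/2$, so $\Lambda^{-1}$ is an $h/2$-delay. On $\{\nu<\zeta\}$,
\[
P_{\Lambda(\nu)}\ge p_h:=1-\exp\Big(-\frac{\theta\kappa v}{2M}\Big).
\]
Lemma \ref{lem:bet}, applied at the stopping time $\Lambda(\nu)$, gives $p_h\,\E R_\nu\le\delta+C_0m(h)$. Because $p_h/\sqrt h$ has a positive limit as $h\downarrow0$, we can choose $h$ with $C_0m(h)\le\eps p_h/2$. Then, take $\delta=\eps p_h/2$.
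\end{proof}

When little is left to avoid, the individual might as well stop investing. To make this precise, define $\underline F_{\eps,T}(f)=\inf\{F(g):\max_{[0,T]}|g-f|<\eps\}$. This function is upper semicontinuous and, hence, Borel. Because $F$ is lower semicontinuous, $\underline F_{\eps,T}\uparrow F$ as $\eps\downarrow0$ and $T\uparrow\infty$.

\begin{lem}\label{lem:idle}
For all $\eps,T>0$, there is a constant $C_{\eps,T}$ with the following property. If $X$ is a strategy and $\tilde X$ is obtained from it by idling after a stopping time $\nu$, then
\[
\E\,\underline F_{\eps,T}(\tilde X)\le\E F(X)+C_{\eps,T}\,\E R_\nu .
\]
\end{lem}

\begin{proof}
Define $\Q$ by $\dd\Q/\dd\P=\exp(-\theta B_T-\theta^2T/2)$. The process
\begin{equation}\label{eq:N}
N_t=e^{-r(t\wedge\zeta)}X_t=x-\int_0^te^{-rs}a_s\,(\theta\,\dd s+\dd B_s)
\end{equation}
is a $\Q$-martingale on $[0,T]$ with values in $[0,M]$. Moreover, $X_t=M\wedge e^{rt}N_t$ and $\tilde X_t=M\wedge e^{rt}N_{t\wedge\nu}$.

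Let $\eps'=\eps e^{-rT}$, and let $E$ be the event that $N_t>N_{t\wedge\nu}-\eps'$ for all $t\le T$. Optional stopping gives $\Q(E\mid\F_\nu)\ge\eps'/(M+\eps')$. By the Cauchy-Schwarz inequality,
\[
\P(E\mid\F_\nu)\ge e^{-\theta^2T}\Big(\frac{\eps'}{M+\eps'}\Big)^2=:\frac1{C_{\eps,T}} .
\]
On $E$, the path $X\wedge\tilde X$ is within $\eps$ of $\tilde X$ on $[0,T]$, so $\underline F_{\eps,T}(\tilde X)\le F(X)$. Therefore, the $\F_\nu$-measurable variable $\Delta=(\underline F_{\eps,T}(\tilde X)-F_\nu(X))^+\one_{\{\nu<\zeta\}}$ satisfies $\Delta\one_E\le R_\nu$, which gives $\E\Delta\le C_{\eps,T}\E R_\nu$. Finally, $\underline F_{\eps,T}(\tilde X)\le F(X)+\Delta$ everywhere, because $\tilde X=X$ on $\{\nu\ge\zeta\}$.
\end{proof}

\subsection{Existence of an Optimal Strategy}\label{sec:limit}

\begin{thm}\label{thm:exist}
Let $G$ be a criterion, let $\tau_d$ have finite mean, and suppose that
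\[
\liminf_{h\downarrow0}\frac{m(h)}{\sqrt h}=0 .
\]
Then, for every initial wealth in $(-L,c/r)$, the infimum in \eqref{eq:psi} is attained. The optimal strategy can be chosen so that $\pi_t$ is non-negative and is a function of $t$ and the wealth path up to time $t$.
\end{thm}

\begin{proof}
{\it Step 1: A modified minimizing sequence.} Let $A_j$ and $\delta_j$ be given by Lemma \ref{lem:key} for $v=1/j$ and $\eps=2^{-j}$. Choose strategies $X^n$, with exposures $a^n$, such that
\[
\E F(X^n)\le\psi(x)+\min\{1/n,\delta_1,\dots,\delta_n\}.
\]
For $j\le n$, let $\nu^n_j$ be the corresponding stopping time in Lemma \ref{lem:key}. For $J\le n$, set
\[
\nu^{n,J}=\min_{J\le j\le n}\nu^n_j,\qquad V_{n,J}=\E\int_0^{\nu^{n,J}}e^{-t}(a^n_t)^2\,\dd t .
\]
The expected avoidable loss of $X^n$ at $\nu^{n,J}$ is at most $\sum_{j\ge J}2^{-j}=2^{1-J}$. The numbers $V_{n,J}$ are non-decreasing in $J$. They are uniformly bounded, by It\^o's formula for $e^{-t}X_t^2$ and the inequality $a^2-2\theta aX\ge a^2/2-2\theta^2M^2$.

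Pass to a subsequence along which $V_{n,J}\to V_J$ for every $J$, and let $V=\lim_JV_J$. Choose $J(n)\le n$ tending to infinity so slowly that $V_{n,J(n)}\to V$. Let $\tilde X^n$, with exposure $\tilde a^n$, be obtained from $X^n$ by idling after $\nu^{n,J(n)}$. Lemma \ref{lem:idle} gives
\begin{equation}\label{eq:almost}
\limsup_{n\to\infty}\E\,\underline F_{\eps,T}(\tilde X^n)\le\psi(x)\qquad\text{for all }\eps,T>0 .
\end{equation}
If $J(n)\ge j$, then splitting the following integral at $\nu^{n,j}\le\nu^n_j$ gives
\[
\E\int_0^\infty e^{-t}(\tilde a^n_t)^2\one_{\{|\tilde a^n_t|>A_j\}}\,\dd t\le\frac1j+V_{n,J(n)}-V_{n,j}.
\]
The right side tends to $1/j+V-V_j$, which is small for large $j$. Hence, the processes $(\tilde a^n)^2$ are uniformly integrable with respect to $e^{-t}\dd t\otimes\dd\P$.

{\it Step 2: Passing to the limit.} Let $U^n=\int_0^\cdot\tilde a^n\,\dd t$, $Q^n=\int_0^\cdot(\tilde a^n)^2\,\dd t$, and $Z^n=\int_0^\cdot\tilde a^n\,\dd B$. By the de la Vall\'ee Poussin theorem, there is a non-negative, increasing, convex, superlinear $\phi$ with $\sup_n\E\int_0^\infty e^{-t}\phi(\dot Q^n_t)\,\dd t<\infty$. The absolutely continuous, non-decreasing functions with $Q_0=0$ and $\int_0^\infty e^{-t}\phi(\dot Q_t)\,\dd t\le C$ form a compact set for locally uniform convergence. Thus, $(Q^n)$ is tight, and every limit is absolutely continuous.

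The sequence $(U^n)$ is tight because $|U^n_t-U^n_s|^2\le(t-s)(Q^n_t-Q^n_s)$. The sequence $(Z^n)$ is tight because $Z^n$ is a Brownian motion run with the clock $Q^n$. Finally, $(\tilde X^n)$ is tight by \eqref{eq:X}. By Skorokhod's representation, we may assume that, along a subsequence, $(\tilde X^n,U^n,Q^n,Z^n)$ converges almost surely to some $(X,U,Q,Z)$.

For large $n$, we have $\underline F_{2\eps,T}(X)\le\underline F_{\eps,T}(\tilde X^n)$. Fatou's lemma, \eqref{eq:almost}, and monotone convergence give
\begin{equation}\label{eq:opt}
\E F(X)\le\psi(x).
\end{equation}

{\it Step 3: Identifying the limit.} A limit in law of continuous local martingales, taken jointly with other adapted continuous processes, is a local martingale in the filtration generated by the joint limit \cite[Proposition IX.1.17]{JS}. Hence, $Z$ and $Z^2-Q$ are local martingales. With $a=\dot Q^{1/2}$, we can write $Z=\int a\,\dd B$ for a Brownian motion on an extension of the space \cite[Theorem 3.4.2]{KS}. The inequality for $U^n$ passes to the limit, so $U$ is absolutely continuous and $|\dot U|\le a$.

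Let $\zeta$ be the first visit of $X$ to $\{0,M\}$. If $t<\zeta$, then $\tilde X^n$ is not absorbed by time $t$ for large $n$. Therefore,
\[
X_t=x+\int_0^t(rX-\theta a)\,\dd s-\int_0^ta\,\dd B+\theta\int_0^t(a-\dot U)\,\dd s,\qquad t\le\zeta,
\]
and $Y=X_{\cdot\wedge\zeta}$ is feasible.

To show that $Y\le X$, we check that $X$ does not leave $M$. For any strategy, $M$ minus the shortfall is a non-negative supermartingale on $[0,T]$ under the measure $\Q$ of Lemma \ref{lem:idle}. Consider the paths that exceed $M-\delta$ and later, by time $T$, fall below $M-\eps$. They have $\Q$-probability at most $\delta/\eps$ and, hence, $\P$-probability at most $e^{\theta^2T/2}\sqrt{\delta/\eps}$. These paths form an open set, so the latter bound holds for $X$. Letting $\delta\downarrow0$ proves the claim.

Lemma \ref{lem:save}(a) now yields a strategy $\hat X\le Y\le X$, which is optimal by \eqref{eq:opt}. Its exposure is non-negative and, therefore, equals $(\dd\langle\hat X\rangle_t/\dd t)^{1/2}$ almost everywhere. This expression is determined by the past of $\hat X$.
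\end{proof}

\begin{cor}\label{cor:ex}
An optimal strategy exists in each case of Proposition \ref{prop:ex}. In particular, the probabilities of lifetime Parisian ruin and of lifetime cumulative Parisian ruin attain their minima for every new-better-than-used grace period under exponential, Gompertz, Makeham, or De Moivre mortality.
\end{cor}

\section{Properties of the Optimal Investment Strategy}\label{sec:lev}

The same changes of time answer three questions about optimal strategies.
\begin{enumerate}
\item How large can the optimal investment be?
\item Can a different definition of ruin remove the leveraging at zero wealth?
\item Is the comparison with ordinary ruin in \cite[Proposition 3.1]{LY} special to the exponential clock?
\end{enumerate}

For a path $f$ and a delay $\gamma$, let $h_-=\int_0^\infty\one_{\{f(\gamma(t))>b\}}\,\dd(t-\gamma(t))$ be the part of the delay that is spent in debt. Call a criterion a {\it ruin rule} with rate $\rho\in[0,\infty]$ if $G_t$ is non-decreasing in $t$ and, for all $t$, $f$, and $\gamma$,
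\begin{equation}\label{eq:rule}
e^{-\rho h_-}\big(1-G_{\gamma(t)}(f)\big)\le1-G_t(f\circ\gamma)\le1-G_{\gamma(t)}(f),
\end{equation}
with $\infty\cdot0=0$. In words, living through a history more slowly is never safer, and it adds risk only through the extra time in debt. Example (E1) has $\rho=0$. Example (E2) has $\rho=\omega(M)$ if $\omega$ vanishes on $[0,b]$. In (E3) and (E4), $\rho$ is the Lipschitz constant of $H$, which may be infinite.

Let $C_s(f)=\E\,G_{\tau_d\wedge s}(f)$ be the probability of ruin by time $s$ and before death. For a strategy $X$, define
\[
\Pi_t=S(t)\big(1-G_t(X)\big),\qquad\psi_t=\frac{\E[F(X)\mid\F_t]-C_t(X)}{\Pi_t},
\]
with $\psi_t=0$ if $\Pi_t=0$. Thus, $\psi_t$ is the conditional probability of lifetime ruin for an individual who is alive and not yet ruined at time $t$.

Recall from \cite{Y} that, under a constant force of mortality $\la$, ordinary ruin is minimized by
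\[
\pi_0(w)=\frac{\mu-r}{\sigma^2}\,\frac{c/r-w}{q-1}=\frac{2(c/r-w)}{\mu-r}\Big(r-\frac\la q\Big),
\]
in which $q>1$ is the larger root of $rq^2-(r+\la+\theta^2/2)q+\la=0$.

\begin{thm}\label{thm:lev}
Let $G$ be a ruin rule with rate $\rho$ and with $m(0+)=0$, and let $\pi$ be any optimal strategy. The following statements hold $\dd t\otimes\dd\P$-almost everywhere on $\{t<\zeta,\ \psi_t>0\}$.
\begin{enumerate}
\item[(a)] $\displaystyle 0\le\pi_t\le\frac{2(c/r-W_t)}{\mu-r}\Big(r+\frac{\rho\,\one_{\{W_t<0\}}}{\psi_t}\Big)$.
\item[(b)] If the force of mortality is at most $\la$, then $\displaystyle\pi_t\ge\frac{2(c/r-W_t)}{\mu-r}\,(r-\la)$.
\item[(c)] If the force of mortality equals $\la$, and if $G_t(f)$ depends on $f$ only through the set $\{s\le t:f(s)>b\}$, then $\pi_t\ge\pi_0(W_t)$ whenever $W_t\ne0$.
\end{enumerate}
\end{thm}

\begin{proof}
Write $y_t=\theta a_t/(2X_t)=(\mu-r)\pi_t/(2X_t)$ for $t<\zeta$.

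{\it Step 1: Preliminary inequalities.} We have
\begin{equation}\label{eq:CF}
C_s(f)\le F_s(f)\le C_{s'}(f)\qquad\text{for }s<s'.
\end{equation}
The first inequality is clear. For the second, take $g\le f$ that agrees with $f$ on $[0,s]$ and vanishes from $s'$ on. By \eqref{eq:rule}, $G_t(g)$ is constant for $t\ge s'$. It follows from \eqref{eq:CF} that $F_t(X)=C_t(X)$ for all but countably many $t$. Hence, for almost every $t$,
\begin{equation}\label{eq:proj}
\E[R_t\mid\F_t]=\Pi_t\psi_t\one_{\{t<\zeta\}}.
\end{equation}

Lemma \ref{lem:bet}, with $\gamma$ the identity and $h\downarrow0$, shows that every feasible $Y$ and every stopping time $\nu$ satisfy
\begin{equation}\label{eq:bet}
\E F(X)=\psi(x)\le\E\big[(1-P_\nu)F(Y)+P_\nu F_\nu(Y)\big].
\end{equation}
This inequality remains true if $P_\nu$ is replaced by a smaller random variable.

Next, suppose that two paths satisfy $G_t(g)\le G_t(f)$ for $t\le s$ and $G_t(g)\le G_{s\vee(t+h)}(f)$ for $t>s$. We claim that
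\begin{equation}\label{eq:mort}
F(g)-C_s(f)\le e^{\la h}\big(F(f)-C_s(f)\big).
\end{equation}
The claim is for $h\ge0$ if the force of mortality is at most $\la$, and for $h\in[-\infty,\infty)$ if it equals $\la$. Indeed, let $t_z=\inf\{t:G_t(f)>z\}$. Then, $F(f)-C_s(f)=\int_{G_s(f)}^1S(t_z)\,\dd z$. The left side of \eqref{eq:mort} is at most the corresponding integral of $S(s\vee(t_z-h))\le e^{\la h}S(t_z)$.

{\it Step 2: No short sales.} Apply Lemma \ref{lem:time} with $u=1$, and use \eqref{eq:bet} at a rational time $s$. We obtain $R_s=0$ almost surely on the event that $a<0$ on a non-null subset of $[0,s]$. Because $R$ is non-increasing, $R=0$ almost everywhere on $\{a<0\}$. By \eqref{eq:proj}, $\psi_t=0$ almost everywhere on that set.

{\it Step 3: Proof of (a) and (b).} Fix $\eps,T>0$. In the two cases, respectively, define
\begin{align*}
\cE&=\big\{t<T\wedge\zeta:\ r+\eps\le y_t\le1/\eps,\ \ (y_t-r)\psi_t>\rho\one_{\{X_t>b\}}\big\},\\
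\cE&=\big\{t<T\wedge\zeta:\ 0\le y_t\le r-\la-\eps\big\}.
\end{align*}
Fix $s<s'$, and let $\cE'=\cE\cap(s,s']$. On $\cE'$, set $u=1+\delta$ in case (a) and $u=1-\delta$ in case (b). Set $u=1$ elsewhere. By \eqref{eq:k}, $k/X=\delta|y-r|+O(\delta^2)$ uniformly on $\cE'$, so Lemma \ref{lem:time} applies for small $\delta>0$.

Let $Y=X\circ\Lambda^{-1}$. We claim that
\[
F(Y)\le F(X)+\delta\int_{\cE'}\Gamma_{s,t}\,\dd t+O(\delta^2),\qquad
\Gamma_{s,t}=\begin{cases}\rho\one_{\{X_t>b\}}\Pi_s&\text{in case (a)},\\ \la\big(F(X)-C_s(X)\big)&\text{in case (b)}.\end{cases}
\]
In both cases, $Y=X$ on $[0,s]$. In case (a), $\Lambda^{-1}$ is a delay, and the claim follows from the left inequality in \eqref{eq:rule}. In case (b), $\Lambda$ is an $h$-delay with $h=\delta|\cE'|$. The right inequality in \eqref{eq:rule}, applied to $X=Y\circ\Lambda$, gives $G_t(Y)\le G_{t+h}(X)$, and the claim follows from \eqref{eq:mort}.

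The same reasoning gives $F(g\circ\Lambda^{-1})\le F(g)+O(\delta)$ for every $g$ that agrees with $X$ on $[0,s']$. Thus, $F_{\Lambda(s')}(Y)\le F_{s'}(X)+O(\delta)$. Insert these bounds into \eqref{eq:bet} with $\nu=\Lambda(s')$, counting only the savings made on $\cE'$. Divide by $\delta$, and let $\delta\downarrow0$, to obtain
\[
\E\int_{\cE'}|y_t-r|\,R_{s'}\,\dd t\le\E\int_{\cE'}\Gamma_{s,t}\,\dd t .
\]
Sum over the intervals of a partition of $[0,T]$, and let its mesh tend to zero. The processes $R$, $C(X)$, and $\Pi$ are bounded and monotone, so dominated convergence and \eqref{eq:proj} give, respectively,
\[
\E\int_{\cE}\Pi_t\big[(y_t-r)\psi_t-\rho\one_{\{X_t>b\}}\big]\dd t\le0,\qquad
\E\int_{\cE}\Pi_t\psi_t\,(r-\la-y_t)\,\dd t\le0 .
\]
In each case, the integrand is non-negative on $\cE$ and is positive where $\psi_t>0$. Letting $\eps\downarrow0$ and $T\uparrow\infty$ proves (a) and (b).

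{\it Step 4: Proof of (c).} Fix a rational $s$, and let $\nu=\inf\{t\ge s:X_t=b\}$. Define
\[
\cE=\big\{t\in(s,\nu\wedge\zeta\wedge(s+1)):\ 0\le y_t\le r-\la/q-\eps\big\}.
\]
Let $u=1-\delta\one_\cE$, $h=\delta|\cE|$, and $Y=X\circ\Lambda^{-1}$. For small $\delta$, we have $k/X\ge\delta(\la/q+\eps/2)$ on $\cE$. If $\nu=\infty$, then $X$ and $Y$ are in debt at the same times, so $F(Y)=F(X)$.

If $\nu<\infty$, then $Y$ reaches $b$ at time $\nu-h$ with savings $I$, and $qI>\la h$ whenever $h>0$. At that time, the strategy of Lemma \ref{lem:save} has shortfall $be^{-I}$. Pause $Y$ there, as in the proof of Lemma \ref{lem:bet}, and follow $\pi_0$ with an independent Brownian motion until the shortfall returns to $b$. Then, resume $Y$. Call the resulting feasible process $\tilde Y$. Under $\pi_0$, the $q$th power of the shortfall, discounted at rate $\la$, is a martingale. Hence, conditionally on the original space, the length $\xi\le\infty$ of the pause satisfies $\E e^{-\la\xi}=e^{-qI}$.

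On $[0,\nu-h]$, $\tilde Y$ is in debt only when $X$ is, so $G_t(\tilde Y)=G_t(\tilde Y\wedge X)\le G_t(X)$ there. The pause is spent out of debt. Thus, \eqref{eq:rule} gives $G_t(\tilde Y)\le G_{(\nu-h)\vee(t+h-\xi)}(X)$ for $t>\nu-h$. By \eqref{eq:mort} and the optimality of $X$,
\[
0\le\E F(\tilde Y)-\E F(X)\le\E\Big[\big(e^{\la h-qI}-1\big)\big(F(X)-C_{\nu-h}(X)\big)\one_{\{\nu<\infty\}}\Big].
\]
It follows that $F(X)=C_{\nu-h}(X)$ almost surely on $\{h>0,\ \nu<\infty\}$. Applying \eqref{eq:mort} to $Y$ itself now gives $F(Y)\le F(X)$ almost surely.

Let $s'>s$ be rational. Inequality \eqref{eq:bet} forces $F_{\Lambda(s')}(Y)=F(X)$ on $\{P_{\Lambda(s')}>0\}$. This event contains the one on which $s'<\nu\wedge\zeta$ and $|\cE\cap(s,s']|>0$. On the latter event, choose $t$ with $\Lambda(s')<t<s'\wedge(\nu-h)$. By \eqref{eq:CF},
\[
F(X)=F_{\Lambda(s')}(Y)\le C_t(Y)=C_t(X)\le F_{s'}(X),
\]
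so $R_{s'}=0$. As in Step 2, $\psi_t=0$ almost everywhere on $\cE$. Taking the union over rational $s$ and $\eps$ proves (c).
\end{proof}

If $\la<r$, then part (b) keeps the amount invested away from zero as wealth approaches zero, whichever ruin rule is used. Part (c) gives the same conclusion for every constant force of mortality when only the times in debt matter.

For a numerical illustration, we take the parameters of \cite{LY}: $r=0.04$, $\mu=0.08$, $\sigma=0.20$, $c=1$, and $\la=0.01$. For non-negative wealth, parts (a) and (b) give
\[
1.5\,(25-W_t)\le\pi_t\le2\,(25-W_t),
\]
while $\pi_0(w)\approx1.69\,(25-w)$. Thus, under every rule covered by Theorem \ref{thm:lev}, an individual who has almost no wealth, and for whom ruin is still possible, holds between about $37.5$ and $50$ years of consumption in the risky asset.

\section{Sharpness of the Exponent and Restricting the Filtration}\label{sec:add}

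In Section \ref{sec:sharp}, we show that the hypothesis of Theorem \ref{thm:exist} is sharp up to an iterated logarithm. In Section \ref{sec:strong}, we compare our value function with the one obtained from strategies adapted to the price of the risky asset.

\subsection{Failure of Existence}\label{sec:sharp}

Suppose that the individual wishes to reach the safe level before she dies, so that $G_t(f)=\one_{\{\min_{s\le t}f(s)>0\}}$. This is a criterion. Let $\Gamma=1-S$ be continuous, with $\Gamma(0)=0$ and $\Gamma(\infty)=1$. Then, $F(f)=\Gamma(T_0(f))$, in which $T_0(f)$ is the first zero of $f$. Because $T_0(f\circ\gamma)\le T_0(f)+h$,
\begin{equation}\label{eq:mG}
m(h)\le\sup_t\big(\Gamma(t+h)-\Gamma(t)\big).
\end{equation}

\begin{thm}\label{thm:fail}
For this criterion, suppose also that $\Gamma$ is concave, that $\Gamma(2t)\le\frac32\Gamma(t)$ for all $t$, and that
\[
\liminf_{t\downarrow0}\frac{\Gamma(t)}{\sqrt{t\ln\ln(1/t)}}>0 .
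\]
Then, $m(h)\le\Gamma(h)$, and no optimal strategy exists for any sufficiently small $x>0$.
\end{thm}

\begin{proof}
The bound on $m$ follows from \eqref{eq:mG} and concavity.

First, $\psi$ is convex on $[0,M]$. Indeed, let $x_1<x<x_2$. A bet of the form \eqref{eq:digital}, of duration $s$ and with payoffs $x_1$ and $x_2$, ends at $x_2$ with a probability that tends to $(x-x_1)/(x_2-x_1)$ as $s\downarrow0$. The delay costs at most $\Gamma(s)$, which tends to $0$. Because $\psi(0)=0$ and $\psi(M)=1$, we have $\psi(x)\le x/M$. Also, a subgradient $\ell$ of $\psi$ at $x$ satisfies $\ell x\ge\psi(x)$.

Next, we introduce a stopping problem. Let $Z_t=\exp(-\theta B_t-(r+\theta^2/2)t)$. Its supremum is integrable because $r>0$, and $Z_t\to0$. For a stopping time $\nu$ and an event $E\in\F_\nu$ contained in $\{\nu<\infty\}$, define
\[
J(\nu,E)=\E\big[\Gamma(\nu)\one_{E^c}+(1-\ell MZ_\nu)\one_E\big].
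\]
We claim that, on every filtered space on which $B$ is a Brownian motion,
\begin{equation}\label{eq:J}
J(\nu,E)\ge\psi(x)-\ell x .
\end{equation}
In the Brownian filtration, martingale representation shows that $\E[MZ_\nu\one_E\mid\F_t]/Z_t$, for $t\le\nu$, is the shortfall of a strategy. It starts at $x'=\E[MZ_\nu\one_E]$, and it vanishes by time $\nu$ on $E^c\cap\{\nu<\infty\}$. Hence, $J(\nu,E)\ge\psi(x')-\ell x'\ge\psi(x)-\ell x$. In general, minimizing $J$ amounts to optimally stopping the continuous process $\min\{\Gamma(t),1-\ell MZ_t\}$. Its lower Snell envelope in the Brownian filtration remains a submartingale in any larger filtration for which $B$ is a Brownian motion. Thus, the value is the same, which proves \eqref{eq:J}.

Now, suppose that $X$ is optimal from $x$, and let $T=T_0(X)>0$. The process $Z_{t\wedge\zeta}X_t$ is a uniformly integrable martingale. With $E=\{\zeta<\infty,\ X_\zeta=M\}$, we obtain $x=\E[MZ_\zeta\one_E]$, so $(\zeta,E)$ gives equality in \eqref{eq:J}.

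On any event in $\F_T$ contained in $\{T<\infty\}$, we may decline to stop at $T$ and run an independent copy of the same rule. Let $T'$ be the copy of $T$, and let $\E'$ denote expectation over it. By \eqref{eq:J}, this change cannot lower $J$. Therefore, almost surely on $\{T<\infty\}$,
\begin{equation}\label{eq:foc}
\E'\,\Gamma(T+T')-\Gamma(T)\ge\ell xZ_T\ge\psi(x)Z_T .
\end{equation}

Let $t_0>0$ be a median of $T$. Because $\Gamma(t_0)/2\le\psi(x)\le x/M$, we have $t_0\le1$ for small $x$. By concavity, $\Gamma(T+T')-\Gamma(T')$ is at most $\Gamma(T)$. When $T'\ge T$, it is at most $\Gamma(2T)-\Gamma(T)\le\Gamma(T)/2$. On $\{T\le t_0\}$, it follows that $\E'\Gamma(T+T')\le\psi(x)+\frac34\Gamma(T)$, and \eqref{eq:foc} gives
\[
\tfrac14\Gamma(T)\le\psi(x)(1-Z_T)\le\psi(x)\big(\theta B_T+(r+\theta^2/2)T\big).
\]
Thus, with probability at least $1/2$,
\[
\sup_{0<t\le1}\frac{\theta B_t+(r+\theta^2/2)t}{\Gamma(t)}\ge\frac M{4x}.
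\]
By the law of the iterated logarithm, the left side is finite almost surely. Its law does not depend on $x$, so we have a contradiction for small $x$.
\end{proof}

\begin{cor}\label{cor:weibull}
For this criterion and the Weibull lifetime $S(t)=\exp(-t^\alpha)$, an optimal strategy exists for every $x$ if $\alpha>1/2$, and none exists for small $x>0$ if $\alpha<1/2$. Moreover, there is a bounded lifetime for which $m(h)=O(\sqrt{h\ln\ln(1/h)})$ and existence fails.
\end{cor}

\begin{proof}
If $\alpha>1/2$, then \eqref{eq:mG} gives $m(h)=O(h^{\alpha\wedge1})$, and Theorem \ref{thm:exist} applies. If $\alpha<1/2$, then $\Gamma$ is concave and $\Gamma(2t)\le2^\alpha\Gamma(t)$, so Theorem \ref{thm:fail} applies. For the last statement, choose $t_1$ so small that $g(t)=\sqrt{t\ln\ln(1/t)}$ is increasing and concave on $(0,t_1]$. Then, $\Gamma(t)=g(t\wedge t_1)/g(t_1)$ is concave and satisfies $\Gamma(2t)\le\sqrt2\,\Gamma(t)$.
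\end{proof}

\subsection{Restricting to the Brownian Filtration}\label{sec:strong}

Let $\psi^B$ be the infimum in \eqref{eq:psi} over strategies adapted to the filtration of $B$.

\begin{prop}\label{prop:strong}
For every criterion and all $0<x'<x<M$, we have $\psi(x')\le\psi^B(x')\le\psi(x)$. Hence, $\psi^B=\psi$ at every point of $(0,M)$ at which $\psi$ is right-continuous, which excludes at most countably many points.
\end{prop}

\begin{proof}
The first inequality is clear. Let $X$ be a strategy that starts at $x$, and let $\eps>0$. Approximate its exposure on each interval $[n,n+1]$ by an adapted step process with deterministic jump times. We can do so closely enough that the resulting exposure $a'$, started at $x'$, produces a process $N'$ on the right side of \eqref{eq:N} with $\P(N'_t<N_t\text{ for all }t)\ge1-\eps$. Let $X'$ be $e^{rt}N'_t$, absorbed at $0$ and $M$. On that event, $X'\le X$. Therefore, $\E F(X')\le\E F(X)+\eps$.

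At each jump time, the later increments of $B$ are independent of the past. Hence, we can reproduce the joint law of $(a',B)$ by generating each value of $a'$ from the earlier values, the past of $B$, and an independent uniform variable. Conditionally on the uniform variables, the strategy is adapted to $B$. Thus, $\psi^B(x')\le\E F(X')$, which proves the second inequality.
\end{proof}

\section{Conclusions}\label{sec:con}

We showed that monotone, lower semicontinuous lifetime criteria admit optimal strategies, in the weak formulation, whenever a delay $h$ costs $o(\sqrt h)$. No bound on positions is needed, because a gamble that is settled too quickly gives up too much risk premium. The exponent $1/2$ cannot be lowered. The same argument bounds the optimal investment for general ruin rules. Under the mortality assumptions of Theorem \ref{thm:lev}, the leveraging found in \cite{Y} and \cite{LY} persists throughout the classes of rules considered there.

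Several questions remain. We have not proved that the optimal strategy is unique, or that it can be chosen adapted to the price of the risky asset alone. We do not know what happens for costs of delay from $\sqrt h$ up to, but not including, $\sqrt{h\ln\ln(1/h)}$. Finally, our proof uses monotonicity throughout, so it does not cover drawdown or Parisian ruin with a strictly decreasing hazard rate.

\end{document}
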